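\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\title{The presumption of innocence in protected probabilistic classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Simple Jumper martingale starts with all its capital on the hypothesis that a prediction model needs no recalibration. This paper asks how long that hypothesis keeps the capital when it is true and the jumps range over Cox's two-parameter family of calibrating functions. For a small jumping rate $J$ the answer is $\exp((\pi+o(1))/\sqrt{2bJ})$ observations, where $b$ is an explicit constant and $\pi=3.14\dots$. We also find the exact scaling function describing the approach to this time, and the rate at which the martingale imagines changes afterwards. The proof shows that clusters of spurious jumps follow the Kosterlitz--Thouless equations.
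\end{abstract}

\section{Introduction}

Vovk, Petej, and Gammerman \cite{VPG} protect a trained classifier against changes in the data distribution by betting against it. Their Simple Jumper martingale averages over sequences of calibrating functions, the current function being redrawn with probability $J$ at each step. It descends from algorithms for tracking the best expert \cite{HW,V99}, but it starts from the identity function instead of a random one. They call this a ``presumption of innocence'' towards the classifier.

Suppose the classifier really is innocent: its predictions are the true conditional probabilities. The strategy that never jumps has prior weight $(1-J)^n$ after $n$ steps and neither wins nor loses. So the martingale is at least $(1-J)^n$, and any excess has been earned by fitting noise. The experiments in \cite{VPG} use a few points of Cox's \cite{Cox} family of calibrating functions. We allow the whole family, or a fine grid in it, and consider two questions.
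\begin{description}
\item[Lifetime] For how long does the strategy that never jumps hold almost all the capital?
\item[Growth] In the long run, how much does the martingale gain over $(1-J)^n$, and how often does it believe that a change has occurred?
\end{description}
The prior suggests a lifetime of $1/J$, and a calculation that ignores fluctuations in the data suggests $\exp(1/(bJ))$. Both are wrong. The lifetime is about $\exp(\pi/\sqrt{2bJ})$, and its inverse answers both parts of the second question.

The Simple Jumper is also a Bayesian change-point model with a constant hazard \cite{Yao,BH,AM}. Barry and Hartigan \cite{BH} proved consistency of such models for suitably chosen priors. In that language, we locate the hazard at which a sample of size $n$ without changes starts being explained by changes: it is asymptotic to $\pi^2/(2b\ln^2n)$. To our knowledge neither this constant nor the order $\ln^{-2}n$ has appeared before.

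Section~\ref{sec:setting} describes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:why} explains them informally and credits the ideas that come from statistical physics. Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

\section{Betting against ideal predictions}\label{sec:setting}

The observations $(x_n,y_n)$ are IID, with labels in a finite set. The prediction model outputs a probability $p(y\mid x)$ for each label, and it is \emph{ideal}: $p(\cdot\mid x_n)$ is the conditional distribution of $y_n$ given $x_n$. The calibrated predictions form an exponential family,
\[
  p_\theta(y\mid x):=\frac{p(y\mid x)\exp(\theta\cdot\phi(x,y))}{\sum_{y'}p(y'\mid x)\exp(\theta\cdot\phi(x,y'))},\qquad\theta\in\R^d,
\]
where $\phi$ is bounded and measurable. We assume that the Fisher information $\mathbf I:=\E\operatorname{Cov}(\phi(x_1,y_1)\mid x_1)$ is nonsingular.

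Our main example is binary classification with Cox's functions, which replace the predicted log odds $l(x)$ by $\alpha+\beta l(x)$. Here $\theta=(\alpha,\beta-1)$ and $\phi(x,y)=y\,(1,l(x))$ for $y\in\{0,1\}$. The assumptions hold when the predictions are bounded away from $0$ and $1$, as in \cite{VPG}, and are not almost surely constant.

Let $\mu$ be a compactly supported probability measure on $\R^d$. Start a Markov chain at $\theta_0:=0$. At each step it \emph{jumps} with probability $J$, drawing a new state from $\mu$, and otherwise stays put. The \emph{Simple Jumper martingale} $S_n$ is the average of
\[
  \prod_{i=1}^n\frac{p_{\theta_i}(y_i\mid x_i)}{p(y_i\mid x_i)}
\]
over the trajectories of this chain. For $\mu$ uniform on a finite set this is Algorithm~1 of \cite{VPG}. We study
\[
  R_n:=S_n/(1-J)^n\ge1 .
\]
Thus $1/R_n$ is the share of the capital held by the strategy that has never jumped. Equivalently, it is the posterior probability of no jump.

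Our assumption on $\mu$ is that, for some $b\in(0,\infty)$,
\begin{equation}\label{eq:b}
  \mu\{\theta:\tfrac12\theta^{\top}\mathbf I\theta\le r\}\sim br,\qquad r\to0 .
\end{equation}
For two parameters this is the generic case. If $\mu$ has a density that is continuous and positive at $0$, with value $\mu'(0)$ there, then \eqref{eq:b} holds with
\[
  b=2\pi\mu'(0)/\sqrt{\det\mathbf I}.
\]
(The letter $\pi$ never denotes the mixing weight of \cite{VPG} in this paper.)

\subsection*{Multiclass case}

With three labels, Cox's functions with $\beta=1$, which correct for label shift, again have two effective parameters and are covered in the same way. In any dimension $d$, including the full multiclass family, \eqref{eq:b} holds when the density of $\mu$ is proportional to $(\theta^{\top}\mathbf I\theta)^{1-d/2}$ near $0$.

\section{Theoretical results}\label{sec:results}

Both theorems assume \eqref{eq:b} and are proved in Appendix~\ref{app}. The first answers the question of lifetime.

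\begin{theorem}\label{thm:life}
Let $J\to0$, and let $n=n(J)$ satisfy $\sqrt{2bJ}\,\ln n\to\zeta\in[0,\infty]$. Then, in probability,
\[
  R_n\to\begin{cases}1&\text{if }\zeta<\pi\\ \infty&\text{if }\zeta>\pi,\end{cases}
  \qquad\quad
  \frac1n\sum_{t=0}^{n-1}R_t\to\begin{cases}1/\cos^2(\zeta/2)&\text{if }\zeta<\pi\\ \infty&\text{if }\zeta\ge\pi.\end{cases}
\]
\end{theorem}

Before the critical time, therefore, the bound $\ln S_n\ge n\ln(1-J)$ is attained up to an additive $o(1)$. The protected predictor, whose excess log loss is $-\ln S_n$, pays the full price allowed by that bound. The second limit shows that the breakdown is nevertheless being prepared. At rare times $R_t$ is huge, and the contribution of these times to the average is deterministic in the limit and explodes at $\zeta=\pi$.

For a test set of size $n$ and $J=c/\ln^2n$, the presumption of innocence survives if $c<\pi^2/(2b)$ and is lost if $c>\pi^2/(2b)$. In both cases the prior expects $cn/\ln^2n$ jumps.

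\begin{theorem}\label{thm:growth}
For every $J\in(0,1)$ there is a constant $F(J)$ such that, almost surely,
\[
  \frac1n\ln S_n\to\ln(1-J)+F(J).
\]
As $J\to0$,
\begin{equation}\label{eq:F}
  F(J)=\exp\left(-\frac{\pi+o(1)}{\sqrt{2bJ}}\right).
\end{equation}
Moreover, for every $\epsilon>0$ and all sufficiently small $J$, the posterior probability that the fraction of jumps among the first $n$ steps lies between $\exp(-(\pi\pm\epsilon)/\sqrt{2bJ})$ tends to $1$ almost surely as $n\to\infty$.
\end{theorem}

\begin{remark}
Moving each draw from $\mu$ by at most $h$ changes $\ln S_n$ by $O(nh)$. Hence Theorem~\ref{thm:life} holds for the finite algorithm of \cite{VPG} on grids approximating $\mu$ with mesh $o(1/n)$. A fixed coarse grid is a different problem. With two states, it is the product of random matrices studied in \cite{DH,GGG}, where the singular terms are powers of the small parameter.
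\end{remark}

\begin{remark}
If each factor $p_\theta/p$ is replaced by its geometric mean, we obtain Kingman's house-of-cards model of selection and mutation \cite{K78}. A stretch of $\tau$ steps after a jump then has weight $m_\tau\sim b/\tau$. The renewal equation $\frac J{1-J}\sum_\tau m_\tau e^{-F\tau}=1$ gives $\ln(1/F)\sim1/(bJ)$. So the square root in \eqref{eq:F} is entirely an effect of noise.
\end{remark}

\section{Where the square root comes from}\label{sec:why}

This section is informal, and the proofs do not rely on it.

Two jumps enclosing $\tau$ observations earn a likelihood ratio of about $(b/\tau)e^{\chi}$. Here $2\chi$ is the score statistic of these observations, and in two dimensions $\chi$ is approximately standard exponential. The gain $e^\chi$ cancels the probability $e^{-\chi}$. So each unit of area in the $(\ln\tau,\chi)$ plane adds $bJ$ to the mean of $R_t$. But only values $\chi\le\ln(n/\tau)$ actually occur among $n$ observations. The resulting triangle contributes $bJ\ln^2n/2=\zeta^2/4$, which is the second term of the series for $1/\cos^2(\zeta/2)$.

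The other terms arise because each of the two jumps can itself be a cluster of jumps on a shorter scale. Say that a cluster has \emph{rarity} $u$ on the scale $e^t$ if it occurs in a fraction $e^{-u}$ of the blocks of length $e^t$. Rarities add when clusters are joined, and they decrease at unit speed as $t$ grows, until they reach $0$. The clusters of rarity at most $u$ turn out to have total weight $ge^{\kappa u}$ per observation, where
\begin{equation}\label{eq:KT}
  \frac{\dd g}{\dd t}=\kappa g,\qquad\frac{\dd\kappa}{\dd t}=bg,\qquad g(0)=J,\quad\kappa(0)=0.
\end{equation}
The solution is $g(t)=J/\cos^2(t\sqrt{bJ/2})$.

This rule for rarities is the recursion that Derrida and Retaux \cite{DR} proposed as a toy model of depinning, following the prediction in \cite{TC} of a Kosterlitz--Thouless transition. The exponential form of the solution and the equations \eqref{eq:KT} are in \cite[Section 3.2]{DR}. Hu, Mallein, and Pain \cite[Theorem 1.10]{HMP} solved a continuous-time version, in which the constant $\pi/\sqrt2$ of \eqref{eq:F} also appears. See \cite{CDDHLS,gDR} for further rigorous results.

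Those theorems concern recursions on a given tree with independent inputs. The Simple Jumper has no tree: it sums over all segmentations of one sequence, and overlapping segments share their data. Our task is to bound this sum from both sides by the same flow. From below we use an induction on scales in the increasing concave order. From above we use a truncated first moment, with the truncation defined by the Derrida--Retaux rule.

\section{Conclusion}\label{sec:conclusion}

For Cox's binary family, the behaviour of the Simple Jumper on unchanged data is governed by the single quantity $bJ\ln^2n$. Our results are asymptotic and give only the leading term of the logarithm of the lifetime. We have not tested their accuracy at the jumping rates used in \cite{VPG}. The next term, and with it the behaviour of $R_n$ at $\zeta=\pi$, is left open.

\appendix
\section{Proofs}\label{app}

Set
\[
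  z:=\frac J{1-J},\qquad T:=z^{-1/2},\qquad U:=\Bigl(1+\frac{2\pi}{\sqrt{2b}}\Bigr)T .
\]
Since $z\sim J$, we may replace $J$ by $z$ in the asymptotic statements. We fix a small $\delta\in(0,1/4)$ and take $T$ large. Constants $C,c>0$ may depend on $\delta$ but not on $T$. Unless stated otherwise, $o(1)$ refers to $T\to\infty$ and is uniform in the other variables. After a linear change of parameter, $\mathbf I$ is the identity matrix, and so $\mu\{|\theta|\le\rho\}\sim b\rho^2/2$ as $\rho\to0$.

For an interval of integers $I=(s,t]$, put
\[
  L_\theta(I):=\prod_{i\in I}\frac{p_\theta(y_i\mid x_i)}{p(y_i\mid x_i)},\qquad m(I):=\int L_\theta(I)\,\mu(\dd\theta).
\]
A \emph{chain} $\mathbf c$ is a sequence of adjacent intervals $(t_0,t_1],\dots,(t_{k-1},t_k]$. Its \emph{points} are $t_0,\dots,t_k$, its size is $|\mathbf c|:=k\ge0$, and its \emph{weight} is the product of $zm(I)$ over its intervals. Let $Z(s,t)$ be the total weight of the chains from $s$ to $t$, so that $Z(t,t)=1$. Summing over the jump times, and then reversing the order of the observations,
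\begin{equation}\label{eq:R}
  R_n=\sum_{s=0}^nZ(s,n)\overset{\text{law}}=\sum_{t=0}^nZ(0,t).
\end{equation}
In particular, $R_n$ is stochastically increasing in $n$. For a block $B$ of consecutive integers, let $V(B)$ be $z$ times the total weight of the chains with all points in $B$. Then
\[
  V_n:=V(\{0,\dots,n-1\})=z\sum_{t<n}R_t\ge zn .
\]

\subsection*{Single intervals}

Let $\xi_i:=\phi(x_i,y_i)-\E(\phi(x_i,y_i)\mid x_i)$ and $\Lambda_i(\theta):=\ln\E(e^{\theta\cdot\xi_i}\mid x_i)$. Write $\xi_I$ and $\Lambda_I$ for their sums over $I$. Then
\[
  \ln L_\theta(I)=\theta\cdot\xi_I-\Lambda_I(\theta),
\]
and we set $\chi(I):=|\xi_I|^2/(2|I|)$. The functions $\Lambda_i$ are convex, vanish at $0$ together with their gradients, and have uniformly bounded derivatives of orders one to three. In particular $|\ln L_\theta(I)|\le C|\theta||I|$. Integrating over $|\theta|\le1/|I|$ gives
\begin{equation}\label{eq:crude}
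  m(I)\ge c/|I|^2 .
\end{equation}
If $\PP_\theta$ draws the labels from $p_\theta$, then $\E[m(I);A]=\int\PP_\theta(A)\mu(\dd\theta)$ for every event $A$ determined by the observations in $I$.

\begin{lemma}\label{lem:flat}
For $u\ge1$ we have $\E[m(I);\chi(I)\le u]\le Cu/|I|$. This expectation is asymptotic to $bu/|I|$ when $u\to\infty$ and $u/|I|\to0$.
\end{lemma}

\begin{proof}
Under $\PP_\theta$ the $\xi_i$ are bounded and IID with mean $\bar\xi(\theta)=\nabla\E\Lambda_1(\theta)=\theta+O(|\theta|^2)$. On bounded sets $p_\theta\ge cp$, so $\E\Lambda_1$ is strongly convex there, and $|\bar\xi(\theta)|\ge c|\theta|$ on the support of $\mu$. Hence $M(\rho):=\mu\{|\bar\xi(\theta)|\le\rho\}$ is at most $C\rho^2$ and is asymptotic to $b\rho^2/2$ as $\rho\to0$.

The event in question is $|\xi_I|/|I|\le\rho:=\sqrt{2u/|I|}$. By Hoeffding's inequality, for $\epsilon\in(0,1]$ the expectation lies between $M((1-\epsilon)\rho)(1-Ce^{-c\epsilon^2u})$ and
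\[
  M((1+\epsilon)\rho)+C\sum_{k\ge1}M\bigl((1+(k+1)\epsilon)\rho\bigr)e^{-ck^2\epsilon^2u}.
\]
Take $\epsilon=1$ for the first statement, and let $\epsilon\to0$ slowly for the second.
\end{proof}

Call $I$ \emph{regular} if both $|\xi_I|$ and $\|\nabla^2\Lambda_I(0)-|I|\,\mathbf I\|$ are at most $T^{2/3}\sqrt{|I|}$. In that case $\chi(I)\le T^{4/3}/2$. Let $G$ be the event that all intervals in $(0,e^U]$ are regular. By Hoeffding's inequality and the union bound,
\begin{equation}\label{eq:G}
  \PP(G^c)\le\exp(-cT^{4/3}).
\end{equation}

\begin{lemma}\label{lem:reg}
Let $I$ be regular and $T^{10}\le|I|\le e^U$. Then $\sup_\theta\ln L_\theta(I)\le T^{4/3}$ and $m(I)\le T^2e^{\chi(I)}/|I|$. If $I'$ is obtained by attaching to either or both ends of $I$ regular intervals of length at most $|I|/T^4$, then $m(I')\ge(1-o(1))m(I)$.
\end{lemma}

\begin{proof}
Let $\rho:=3T^{2/3}/\sqrt{|I|}$. For $|\theta|\le\rho$, Taylor's formula gives
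\[
  \ln L_\theta(I)=\theta\cdot\xi_I-|I||\theta|^2/2+O(T^2/\sqrt{|I|})\le\chi(I)+o(1).
\]
On the sphere $|\theta|=\rho$ this is at most $-T^{4/3}$. By concavity the same bound holds outside the sphere. The first two claims follow, since $\mu\{|\theta|\le\rho\}\le C\rho^2$.

By \eqref{eq:crude}, the ball $|\theta|\le\rho$ carries a fraction $1-o(1)$ of $m(I)$. On this ball an attached interval of length $\ell$ changes $\ln L_\theta$ by at most $\rho T^{2/3}\sqrt\ell+C\ell\rho^2=o(1)$.
\end{proof}

\subsection*{Reduction to one block}

For a positive integer $N$, let $m_*$ be the minimum of $m(I)$ over $I\subseteq(0,2N]$. Let $\Xi\ge1$ be the maximum of $L_\theta(I)$ over $I\subseteq(0,N]$ and $\theta\in\operatorname{supp}\mu$; note that $0\in\operatorname{supp}\mu$.

\begin{lemma}\label{lem:block}
For every $J\in(0,1)$, $n^{-1}\ln R_n$ converges almost surely to a constant $F\ge0$. For every $N$,
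\[
  \E\ln(V_Nm_*)\le NF\le\E\bigl[2\ln\Xi+\ln(1+V_N)\bigr].
\]
Besides, $R_N\ge V_Nm_*$ and $\E\ln^+(1/(Nm_*))\le C$.
\end{lemma}

\begin{proof}
The array $\ln Z(s,t)$ is stationary and superadditive, and its absolute value is at most a constant (depending on $J$) times $t-s$. The observations are IID, so by Kingman's theorem \cite{K73} $n^{-1}\ln Z(0,n)$ converges almost surely to a constant. By \eqref{eq:crude}, $Z(s,n)\le Z(0,n)/Z(0,s)\le Cs^2Z(0,n)/z$ for $s\ge1$. Hence $n^{-1}\ln R_n$ has the same limit, almost surely and in mean.

Split $\{0,\dots,MN-1\}$ into $M$ blocks $B_j$ of length $N$, and let $m_{*,j}$ and $\Xi_j$ be the corresponding shifts of $m_*$ and $\Xi$. Keeping only the chains that have a point in every block gives $R_{MN}\ge\prod_jV(B_j)m_{*,j}$.

For the opposite bound, take any chain ending at $MN$. Cut at the multiples of $N$ those of its intervals whose two endpoints are not in one block, and bound $m$ by the product of the suprema of $L_\theta$ over the pieces. Each block receives at most two pieces, so $R_{MN}\le\prod_j\Xi_j^2(1+V(B_j))$. Take logarithms and expectations, and let $M\to\infty$.

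Finally, integration over $|\theta|\le N^{-1/2}$ gives
\[
  m_*\ge\frac cN\exp\Bigl(-2N^{-1/2}\max_{t\le2N}|\xi_{(0,t]}|\Bigr),
\]
and the maximum has mean at most $C\sqrt N$ by Doob's inequality.
\end{proof}

\subsection*{The flow from below}

We use two elementary facts about nonnegative random variables $W_1,\dots,W_M$ and $w>0$. First,
\begin{equation}\label{eq:dep}
  \min\Bigl(\sum_iW_i,w\Bigr)\ge\sum_i\min(W_i,w/M')\qquad\text{for }M'\ge M.
\end{equation}
Second, if the $W_i$ are independent and $\sum_i\E\min(W_i,w)\ge a\ge0$, then
\begin{equation}\label{eq:ind}
  \E\min\Bigl(\sum_iW_i,w\Bigr)\ge w(1-e^{-a/w})\ge a(1-a/w).
\end{equation}
The latter follows from $(1-\sum_iW_i/w)^+\le\prod_i(1-W_i/w)^+$.

Define
\begin{gather*}
  D:=2^{\lceil T^{1/4}\rceil},\qquad\Delta:=\lceil T^{1/2}\rceil\ln2,\qquad n_k:=e^{k\Delta},\\
  g(\kappa):=(1-\delta)\Bigl(z+\frac{\kappa^2}{2b}\Bigr),\qquad\kappa_0:=T^{-5/4},\qquad\kappa_{k+1}:=\kappa_k+(1-\delta)b\,g(\kappa_k)\Delta .
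\end{gather*}
Let $k_*$ be the first $k$ with $\kappa_k\ge T^{-9/10}$. For $k<k_*$,
\begin{equation}\label{eq:small}
  \kappa_k\Delta=o(1),\qquad g(\kappa_k)\Delta U=o(1),\qquad\kappa_{k+1}/\kappa_k=1+o(1).
\end{equation}
Put $\vartheta_k:=\arctan(\kappa_k/\sqrt{2bz})$. Then $\vartheta_0=o(1)$, $\vartheta_{k_*}=\pi/2-o(1)$, and each step adds $(1+o(1))(1-\delta)^2\Delta\sqrt{2bz}/2$ to $\vartheta_k$. Therefore, for $k\le k_*$,
\begin{equation}\label{eq:angle}
  2\vartheta_k=(1-\delta)^2\sqrt{2bz}\,\ln n_k+o(1),\qquad g(\kappa_k)=\frac{(1-\delta)z}{\cos^2\vartheta_k}.
\end{equation}
In particular $n_{k_*}\le e^{U-T}$.

\begin{lemma}\label{lem:below}
For $k\le k_*$ and $n_kD^4\le w\le e^U$,
\[
  \E\min(V_{n_k},w)\ge g(\kappa_k)\,n_k\,(w/n_k)^{\kappa_k}.
\]
\end{lemma}

\begin{proof}
For $k=0$ this holds because $V_1=z$, $\kappa_0^2=o(z)$, and $\kappa_0U=o(1)$. Assume it for some $k<k_*$. Write $n,\kappa,g$ for $n_k,\kappa_k,g(\kappa_k)$, and $n',\kappa'$ for $n_{k+1},\kappa_{k+1}$. Let $\eta:=D^{-1/2}$. Fix $w\in[n'D^4,e^U]$ and set $w':=w/D^3$.

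\emph{Old chains.} For a power of two $\ell\in[n,n']$, let $V^\circ_\ell\le V_\ell$ be the sum of $V$ over the first $\ell/n$ blocks of length $n$. By the inductive assumption and \eqref{eq:ind},
\begin{equation}\label{eq:old}
  \E\min(V^\circ_\ell,v)\ge(1-\eta)g\ell(v/n)^\kappa\qquad\text{for }\max(nD^4,\ell D)\le v\le e^U,
\end{equation}
because $g\ell(v/n)^\kappa/v\le gD^{\kappa-1}e^{\kappa\Delta}\le\eta$.

\emph{One family of new chains.} Let $\ell$ be a power of two in $[n,n'/D^{13}]$. Divide $\{0,\dots,n'-1\}$ into cells $B_i:=\{i\ell,\dots,(i+1)\ell-1\}$. For two cells $B_i$ and $B_{i+j}$ with $D<j<2D$, let $I:=((i+1)\ell,(i+j)\ell]$ and $\tau:=|I|=(j-1)\ell$. Define
\[
  W:=V(B_i)\cdot V(B_{i+j})\cdot m(I)1_{\{I\text{ regular}\}} .
\]
The three factors are independent. We claim that
\begin{equation}\label{eq:new}
  \E\min(W,w')\ge(1-o(1))\,bg^2\,\frac{\ell}{j-1}\,(w/n)^\kappa\ln(w/n').
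\end{equation}

Put $w_0:=\ell D^4$ and $\gamma:=(1-\eta)g\ell(w_0/n)^\kappa$. The function $v\mapsto\E\min(V_\ell,v)$ is concave and increasing. So by \eqref{eq:old} it dominates, for all $v>0$,
\[
  \psi(v):=\gamma\min\bigl\{v/w_0,\ (\min(v,e^U)/w_0)^\kappa\bigr\}.
\]
We have $\psi(v)=\E\min(\tilde V,v)$ for the random variable $\tilde V$ with $\PP(\tilde V>v)=\psi'(v+)$. Conditioning on the other two factors, we may therefore replace each of the first two factors of $W$ by an independent copy of $\tilde V$ without increasing $\E\min(W,w')$. The variable $\tilde V$ takes no values in $(0,w_0)$, and
\[
  \E[\tilde V;\tilde V\le w_0e^v]=(1-\kappa)\gamma e^{\kappa v}\qquad\text{for }0\le v<\ln(e^U/w_0).
\]
For the third factor, Lemma~\ref{lem:flat} gives
\[
  \E[m(I);I\text{ regular},\chi(I)\le v]\ge(1-o(1))\,b\,(v-\ln D)^+/\tau\qquad\text{for }0\le v\le U.
\]
Indeed, $\chi(I)\le U$ implies the first condition of regularity. The second involves only the objects, so under every $\PP_\theta$ it fails with probability at most $C\exp(-cT^{4/3})=o(1/\tau)$.

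Let $\tilde V,\tilde V'$ be the two copies. By Lemma~\ref{lem:reg}, the product of the three factors is at most $w'$ whenever
\[
  \ln(\tilde V/w_0)+\ln(\tilde V'/w_0)+\chi(I)\le u:=\ln\frac{w'\tau}{T^2w_0^2}.
\]
Our choice of parameters ensures $\ln(w/n')+\ln D\le u<\ln(e^U/w_0)$. Now convolve two measures on $[0,\infty)$ having distribution function $e^{\kappa v}$ with the Lebesgue measure. The result has distribution function $ve^{\kappa v}$. With $u':=u-\ln D$, we obtain
\[
  \E\min(W,w')\ge(1-o(1))\,\gamma^2\,(b/\tau)\,u'e^{\kappa u'} .
\]
By \eqref{eq:small}, $\gamma^2e^{\kappa u'}=(1+o(1))g^2\ell^2(w/n)^\kappa$. This proves \eqref{eq:new}.

\emph{Adding up.} Join a chain in $B_i$ to a chain in $B_{i+j}$ by one interval. On $G$, this interval has $m\ge(1-o(1))m(I)$ by Lemma~\ref{lem:reg}. The distance between the first and last points of the joined chain is strictly between $D\ell$ and $2D\ell$. So the joined chain determines $\ell$, $i$, and $j$, and it is not counted in $V^\circ_{n'}$. Thus, on $G$,
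\[
  V_{n'}\ge V^\circ_{n'}+(1-o(1))\sum_{\ell,j,i}W .
\]
Group the terms $W$ according to $(\ell,j,i\bmod2D)$. There are fewer than $D^3$ groups, and each consists of $(1-o(1))n'/(2D\ell)$ independent terms. Apply \eqref{eq:dep} with $M'=D^3$ to $V_{n'}^\circ$ and the groups. Within each group apply \eqref{eq:ind} at level $w'$, with $a$ supplied by \eqref{eq:new}; here $a/w'=o(1)$ since $w'\ge n'D$. There are $(1-o(1))\Delta/\ln2$ values of $\ell$, and $\sum_j1/(j-1)=\ln2+o(1)$. Together with \eqref{eq:old}, this gives
\[
  \E\min(V_{n'},w)\ge gn'(w/n)^\kappa\Bigl[(1-2\eta)D^{-3\kappa}+(1-o(1))\,bg\Delta\ln(w/n')\Bigr],
\]
where the error $w\PP(G^c)$ has been absorbed, by \eqref{eq:G}, in the extra $\eta$.

By \eqref{eq:small}, $bg\Delta\ln(w/n')=o(1)$. So the square bracket is at least $(1-2\eta)D^{-3\kappa}(w/n')^{\kappa'-\kappa}$. Since $(w/n)^\kappa=e^{\kappa\Delta}(w/n')^\kappa$, it remains to check that
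\[
  g(1-2\eta)D^{-3\kappa}e^{\kappa\Delta}\ge g(\kappa').
\]
The left-hand side is $g(1+(1-o(1))\kappa\Delta)$, because $\ln D=o(\Delta)$ and $\eta=o(\kappa\Delta)$. The right-hand side is $g(1+(1+o(1))(1-\delta)^2\kappa\Delta)$, which is smaller.
\end{proof}

\subsection*{The flow from above}

The \emph{level} of an interval $I$ is $\lceil\ln|I|\rceil$. A \emph{$j$-chain} is a chain whose intervals have levels at most $j$. A chain is \emph{short} if it has at most $k_0:=\lfloor T^2\rfloor$ intervals. Let $q:=\lceil T^{1/4}\rceil$. Put $r(I):=((1-\delta)\chi(I)-q)^+$ if the level of $I$ exceeds $q$, and $r(I):=0$ otherwise.

The \emph{rarity} $X_j$ of a $j$-chain is $0$ for $j\le q$. For $j>q$, write the chain as $\mathbf c_0I_1\mathbf c_1\dots I_k\mathbf c_k$ with $k\ge0$, where the $I_i$ have level $j$ and the $\mathbf c_i$ are possibly empty $(j-1)$-chains. Then set
\[
  X_j:=\sum_{i=1}^kr(I_i)+\sum_{i=0}^k\bigl(X_{j-1}(\mathbf c_i)-1\bigr)^+ .
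\]

\begin{lemma}\label{lem:rare}
Let $q<j\le U$ and $u\ge0$. The probability that $G$ holds and some short $j$-chain in $(0,e^U]$ with first point at most $e^j$ has $X_j>u$ is at most $e^{-u-q/2}$.
\end{lemma}

\begin{proof}
Consider such a chain. For $h\le j$, an \emph{$h$-run} is a maximal nonempty string of its adjacent intervals with levels at most $h$. The runs, labelled by $h$, form a tree whose root is the whole chain; the parent of an $h$-run is the $(h+1)$-run containing it. Attach each interval of level $h$ to its $h$-run. By induction on $j$, the rarity $X_j$ is the maximum, over the subtrees containing the root, of the sum of $r$ over the attached intervals minus the number of edges.

Take a maximizing subtree. List its intervals with $r>0$ from left to right as $I_1,\dots,I_a$, where $a\ge1$, and let $j_i>q$ be their levels. Let $h_1:=j$. For $i\ge2$, let $h_i$ be the least $h$ for which $I_{i-1}$ and $I_i$ are in one $h$-run. The path from $I_i$ to the root has exactly $h_i-j_i$ edges that are not on the earlier paths, since a run containing $I_i$ and an earlier listed interval also contains $I_{i-1}$. Hence, with $r_i:=\lceil r(I_i)\rceil\le T^2$,
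\begin{equation}\label{eq:witness}
  \sum_{i=1}^a(r_i-h_i+j_i)>u .
\end{equation}
As the chain is short, $I_i$ starts within $CT^2e^{h_i}$ of the start of $I_{i-1}$ (within that distance of $0$ if $i=1$).

Let $I_i'$ be the largest subinterval of $I_i$ whose endpoints are multiples of $\lceil e^{j_i}/T^4\rceil$. Its length is at least $e^{q-1}$. On $G$ we have $\sqrt{2\chi(I_i')}\ge\sqrt{2\chi(I_i)}-CT^{-4/3}$, and so $\chi(I'_i)\ge\chi(I_i)-1$. Therefore
\begin{equation}\label{eq:tail}
  (1-\delta)\chi(I_i')\ge r_i+q-2 .
\end{equation}
For a fixed interval of length at least $e^{q-1}$, the event \eqref{eq:tail} has probability at most $Ce^{-r_i-q}$. To see this, take a finite set of unit vectors $\mathbf e$ such that $\max_{\mathbf e}\mathbf e\cdot v\ge\sqrt{1-\delta/2}\,|v|$ for all $v\in\R^d$. Then apply Bernstein's inequality to each $\mathbf e\cdot\xi_{I_i'}$, whose summands are bounded and have variance $1$.

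The $I_i'$ are disjoint, so these events are independent. Given the numbers $(j_i,h_i,r_i)$, there are at most $\prod_iCT^{10}e^{h_i-j_i}$ choices of $I_1',\dots,I_a'$. There are at most $(CT^4)^a$ choices of the numbers themselves. By \eqref{eq:witness}, the total probability is at most $e^{-u}\sum_{a\ge1}(CT^{14}e^{-q})^a\le e^{-u-q/2}$.
\end{proof}

Let $\tilde z:=(1+\delta)z$ and $\tilde b:=b/(1-\delta)^2$. For $j\ge q$, define a measure on $[0,\infty)$ by
\[
  \sigma_j(A):=\E\sum_{\mathbf c}\tilde z^{|\mathbf c|+1}\,1_{\{X_j(\mathbf c)\in A\}}\prod_{I\in\mathbf c}m(I)1_{\{I\text{ regular}\}} .
\]
The sum is over all $j$-chains starting at $0$, including the empty one.

\begin{lemma}\label{lem:above}
Let $H>q$ be integers with $\sqrt{2bz}\,H\to\zeta$, and suppose that $\zeta_\delta:=\zeta\sqrt{1+\delta}/(1-\delta)<\pi$. Then for $q\le j\le H$ and all $u\ge0$,
\[
  \sigma_j([0,u])\le g_je^{\lambda_ju},
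\]
where $g_j\le Cz$, $\lambda_j\le C/T$, $g_q=(1+o(1))\tilde z$, and $g_H/z\to(1+\delta)/\cos^2(\zeta_\delta/2)$. Moreover, for $j>q$, the chains containing an interval of level $j$ contribute at most $Cqz^2$ to $\sigma_j(\{0\})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat},
\[
  \tilde z\sum_{\tau\le e^q}\E\bigl[m((0,\tau]);(0,\tau]\text{ regular}\bigr]\le CzT^{4/3}q=o(1).
\]
Summing a geometric series, we may take $g_q=(1+o(1))\tilde z$ and $\lambda_q=0$.

For $j>q$, let $\nu_j(A)$ be the sum of $\E[m(I);I\text{ regular},r(I)\in A]$ over the intervals $I=(0,\tau]$ of level $j$. We apply Lemma~\ref{lem:flat} at $\min\{(u+q)/(1-\delta),T^{4/3}\}$. Since $\sum1/\tau=1+o(1)$ over one level, this gives $\nu_j([0,u])\le\tilde b(u+q)$ for all $u\ge0$.

Let $\sigma$ be the image of $\sigma_{j-1}$ under $u\mapsto(u-1)^+$. Disjoint intervals are independent, so
\begin{equation}\label{eq:series}
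  \sigma_j=\sum_{k\ge0}\sigma^{*(k+1)}*\nu_j^{*k}.
\end{equation}
By induction $\sigma([0,u])\le ge^{\lambda_{j-1}u}$, where $g:=g_{j-1}e^{\lambda_{j-1}}$. Inequalities between distribution functions are preserved by convolution. So we may replace $\sigma$ and $\nu_j$ by the measures whose distribution functions are these upper bounds. Their Laplace transforms are $gs/(s-\lambda_{j-1})$ and $\tilde b(q+1/s)$. If $\tilde bqg<1$, the series \eqref{eq:series} then has transform $g_js/(s-\lambda_j)$ for large $s$, where
\[
  g_j:=\frac g{1-\tilde bqg},\qquad\lambda_j:=\frac{\lambda_{j-1}+\tilde bg}{1-\tilde bqg}.
\]
This is the transform of the measure with distribution function $g_je^{\lambda_ju}$.

While $T^2g_j$ and $T\lambda_j$ stay bounded, $qg=O(T^{-7/4})=o(1/T)$. The recursion for $(T^2g_j,T\lambda_j)$ is then Euler's scheme, with step $1/T$ and an error $o(1/T)$ per step, for
\[
  \Gamma'=K\Gamma,\qquad K'=\tilde b\Gamma,\qquad\Gamma(0)=1+\delta,\quad K(0)=0 .
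\]
The solution is $\Gamma(t)=(1+\delta)/\cos^2(\omega t)$ and $K(t)=2\omega\tan(\omega t)$, with $\omega:=\sqrt{(1+\delta)\tilde b/2}$. We have $\omega H/T\to\zeta_\delta/2<\pi/2$. By Gronwall's inequality, the scheme stays bounded and converges to this solution for $j\le H$.

Finally, the terms with $k\ge1$ in \eqref{eq:series} add up to $\sigma*\nu_j*\sigma_j$. The mass of this measure at $0$ is at most $Cz\cdot\tilde bq\cdot Cz$.
\end{proof}

\subsection*{Proof of Theorems~\ref{thm:life} and~\ref{thm:growth}}

Throughout, $\sqrt{2bz}\ln n\to\zeta$.

\emph{Lower bound on the average.} For $\zeta=0$ use $V_n\ge zn$. Otherwise let $k\le k_*$ be the largest index with $n_kD^5\le n$, and put $w:=n_kD^4$. Sum $\min(V(B),w)$ over $\lfloor n/n_k\rfloor$ disjoint blocks $B$ of length $n_k$. The sum is at most $V_n$. By Lemma~\ref{lem:below}, its mean is at least $(1-o(1))g(\kappa_k)n$. Its variance is at most $w$ times its mean, and $w=o(zn)$. By Chebyshev's inequality and \eqref{eq:angle}, with probability tending to $1$,
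\[
  \frac{V_n}{zn}\ge(1-o(1))\frac{1-\delta}{\cos^2\vartheta_k},\qquad\text{where }2\vartheta_k\to\min\{(1-\delta)^2\zeta,\pi\}.
\]
Letting $\delta\to0$ gives the lower half of the second limit in Theorem~\ref{thm:life}, including the case $\zeta\ge\pi$.

\emph{Lower bounds on $R_n$ and $F$.} Let $N:=n_{k_*}\lceil e^{\delta T}\rceil$ and $w:=TN\le e^U$. Apply Lemma~\ref{lem:below} with $k=k_*$, and apply \eqref{eq:ind} to the blocks of length $n_{k_*}$ in $\{0,\dots,N-1\}$. This time
\[
  a/w\ge\frac z{2T}\exp(\delta T^{1/10})\ge T,
\]
and so $\PP(V_N<TN/2)\le2e^{-T}$. Since always $V_N\ge zN$, Lemma~\ref{lem:block} gives $NF\ge\ln T-C\ge1$. It also gives $R_N\to\infty$ in probability. By \eqref{eq:angle},
\[
  \sqrt{2bz}\ln N\to\pi/(1-\delta)^2+\delta\sqrt{2b},
\]
which is arbitrarily close to $\pi$ for small $\delta$. This proves the lower bound in \eqref{eq:F}. By the stochastic monotonicity in \eqref{eq:R}, it also proves $R_n\to\infty$ for $\zeta>\pi$.

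\emph{Discarding long chains.} From now on $\zeta<\pi$, and $\delta$ is so small that $\zeta_\delta<\pi$. Put $H:=\max\{\lceil\ln n\rceil,q+1\}$ and $N:=\lfloor e^H\rfloor\ge n$. All chains below have their points in $[0,N]$, and so they are $H$-chains.

By \eqref{eq:G} and Lemma~\ref{lem:rare}, with probability at least $1-2N^{-2}$ the event $G$ holds and every short chain has $X_H\le2H$. By Lemma~\ref{lem:above}, $\sigma_H([0,2H])\le Cz$. So the sum of $(1+\delta)^{|\mathbf c|}$ times the weight of $\mathbf c$ over all short chains $\mathbf c$, restricted to this event, has mean at most $CN$. By Markov's inequality there is an event $G'\subseteq G$ of probability at least $1-CN^{-2}$ on which this sum is at most $N^3$.

On $G'$, the chains with exactly $k_0$ intervals have total weight at most $\epsilon:=N^3(1+\delta)^{-k_0}$, and $N^3\epsilon=o(1)$. Every chain that is not short splits into one or more such chains and a short remainder. Hence, on $G'$, the chains that are not short have total weight at most $N^3\epsilon/(1-\epsilon)=o(1)$.

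\emph{Upper bound on $F$.} On $G'$ we have $V_N\le N^3+1$. We also have $\ln\Xi\le CT^{10}$ there, by Lemma~\ref{lem:reg} for intervals of length at least $T^{10}$ and trivially for shorter ones. Everywhere $\ln\Xi$ and $\ln(1+V_N)$ are at most $CN$. So Lemma~\ref{lem:block} gives $F\le CT^{10}/N$. As $\zeta<\pi$ is arbitrary, \eqref{eq:F} follows.

\emph{Upper bound on the average.} By Lemma~\ref{lem:rare} with $u=0$, with probability tending to $1$ the event $G'$ holds and every short chain has $X_H=0$. The mean of $V_n/(zn)$ restricted to this event is at most
\[
  \frac{\sigma_H(\{0\})}z+o(1)\le\frac{1+\delta}{\cos^2(\zeta_\delta/2)}+o(1).
\]
As $\delta\to0$ this matches the lower bound, which holds with probability tending to $1$. Markov's inequality, applied to the excess over that lower bound, shows that $V_n/(zn)\to1/\cos^2(\zeta/2)$ in probability.

\emph{Upper bound on $R_n$.} By Lemma~\ref{lem:rare}, with probability at least $\PP(G')-He^{-q/2}\to1$, the event $G'$ holds and, for each $j\in(q,H]$, every short $j$-chain starting at $0$ has $X_j=0$. Classify the nonempty short chains starting at $0$ by their highest level. By Lemma~\ref{lem:above}, their total weight restricted to this event has mean at most
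\[
  \frac{g_q-\tilde z}{\tilde z}+H\,\frac{Cqz^2}{\tilde z}=o(1).
\]
So $\sum_{t=1}^NZ(0,t)\to0$ in probability, and $R_n\to1$ by \eqref{eq:R}. This completes the proof of Theorem~\ref{thm:life}.

\emph{The fraction of jumps.} Regard $R_n$ and $F$ as functions of $z$, and fix $z$. The posterior generating function of the number $k$ of jumps is $s\mapsto R_n(sz)/R_n(z)$. By Markov's inequality, almost surely as $n\to\infty$, the posterior probabilities of $k\ge\rho n$ and of $k\le\rho n$ are at most
\[
  \exp\bigl(n(F(sz)-\rho\ln s+o(1))\bigr)\quad\text{and}\quad\exp\bigl(n(\rho+F(z/e)-F(z)+o(1))\bigr),
\]
respectively, for any $s>1$. By \eqref{eq:F}, $F(z/e)=o(F(z))$ as $z\to0$. So for small $z$ the posterior of $k/n$ concentrates on $[F(z)/2,\,2F(sz)/\ln s]$. Taking $s$ close to $1$ and using \eqref{eq:F} again completes the proof of Theorem~\ref{thm:growth}.\qed

\end{document}
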